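\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\oQ}{\overline{Q}}
\newcommand{\oG}{\overline{G}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bchi}{\boldsymbol{\chi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Random multi-block ADMM: six shuffled sweeps suffice in the QP case}
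\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The direct multi-block Alternating Direction Method of Multipliers (ADMM) may diverge, and its randomly permuted version is known to converge on quadratic programs only in expectation. Cipolla and Gondzio obtained almost sure convergence by repeating the shuffled Gauss-Seidel sweep a bounded number of times before each multiplier update, but their bound grows with the condition number.
We prove that six sweeps always suffice, for all data, penalty parameters and block partitions, with the standard undamped multiplier update. The convergence is linear, in mean square and almost surely. The total number of sweeps is governed by the sum of the inner and outer condition numbers instead of their product, and this rate is sharp up to an absolute constant. We give a problem-independent number of sweeps for every relaxation parameter $\omega\in(0,2)$, equal to one when $\omega\le 1/6$. For cyclic sweeps no such number exists.
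\end{abstract}

{\footnotesize
\noindent\textbf{Keywords}: multi-block ADMM, inexact Augmented Lagrangian Method, shuffled SOR, mean-square stability\\
\textbf{MSC2020 Subject Classification:} 90C20 - 65K05 - 65F10}

\section{Introduction}
The subject of this paper is the quadratic program (QP)
\begin{equation}\label{eq:QP}
\min_{\bx\in\mathbb{R}^d}\ \tfrac12\bx^TH\bx+\bg^T\bx\qquad\text{s.t.}\quad A\bx=\bb,
\end{equation}
where $H$ is symmetric positive semidefinite, $A\in\mathbb{R}^{m\times d}$ has full row rank and $\ker H\cap\ker A=\{0\}$. The last two assumptions are relaxed in Remark~\ref{rem:ext}.

When $\bx$ is split into $n$ blocks, the Alternating Direction Method of Multipliers (ADMM) replaces the minimization step of the Augmented Lagrangian Method (ALM) by one block Gauss-Seidel (GS) sweep. For $n\ge3$ it can diverge \cite{CHYY}. Sun, Luo and Ye \cite{SLY} proposed to draw a new uniformly random order for each sweep, and proved that the expected iterates of this Randomized ADMM (RADMM) converge for square linear systems. Their result was extended to QPs in \cite{CLLY} and to randomly assembled blocks in \cite{MZY}. The latter work also gives an example in which the expected iterates of the randomly assembled method converge while its trajectories do not.

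The closest work to ours is that of Cipolla and Gondzio \cite{CG}. They regard RADMM as an inexact ALM (iALM) whose inner solver is the Randomly Shuffled Successive Over-Relaxation (RSSOR) of \cite{OZ}, and they allow several sweeps per multiplier update. Let $\rho_\beta$ be the convergence factor of the exact ALM, and let $\lambda$ be the least eigenvalue of the block-diagonally scaled Hessian of the augmented Lagrangian. For $H\succ0$ and $R\in(\rho_\beta,1)$, their main theorem \cite[Th.~9]{CG} states that a number of sweeps bounded uniformly in $k$ brings the $k$-th expected inner residual below $R^{k+1}$. Almost sure (a.s.) convergence follows, and $O(\log_R\varepsilon)$ outer iterations give accuracy $\varepsilon$. Their bound on the sweeps depends on the problem and grows at least like $1/\lambda$. The resulting bound on the total work therefore contains the product of $1/\lambda$ and $1/(1-\rho_\beta)$.

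Li and Sun \cite{LS} have recently determined the worst-case complexity of shuffled coordinate descent. Their result sharpens the inner estimate used in \cite{CG}, but it also shows that order $1/\lambda$ sweeps can be needed to reduce the inner error by a fixed factor. The factor $1/\lambda$ thus remains in any analysis that prescribes a relative inner accuracy, as is done for inexact Uzawa methods with general inner solvers \cite{EG,BPV}.

Other convergent schemes change the algorithm. One can damp the multiplier step \cite{HL,GXZ}, or use a symmetric GS sweep \cite{CLST}, which is covered by the theory of symmetric linear inner solvers \cite{BPV,JPX}. Symmetrized orders, however, can be much slower than random ones \cite{XXS}.

We keep the method of \cite{CG}, including its undamped multiplier step, and show that no inner accuracy has to be prescribed. Our main result (Theorem~\ref{th:main}) is that \emph{any fixed number $j\ge6$ of shuffled GS sweeps gives linear convergence, in mean square and a.s., on every problem \eqref{eq:QP}}. With $j=6$, the number of sweeps per digit of accuracy is of order $1/\lambda+1/(1-\rho_\beta)$ (Corollary~\ref{cor:work}). The theorem gives a problem-independent threshold for every relaxation parameter $\omega\in(0,2)$, and a single sweep is enough if the primal updates are under-relaxed with $\omega\le1/6$. We also prove that the rate is sharp (Theorem~\ref{th:sharp}) and that cyclic sweeps can diverge unless $j$ is at least of order $1/\lambda$ (Theorem~\ref{th:cyclic}). We do not settle the cases $1\le j\le5$ with $\omega=1$, which include RADMM itself.

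The proof separates the mean of the inner solver from its fluctuation. The mean is symmetric, as observed in \cite{SLY}, and its inaccuracy affects only the speed. Stability depends on the variance (Theorem~\ref{th:crit}). The main step is to show that later sweeps dissipate the variance created by earlier ones, uniformly over all problems (Lemma~\ref{lem:many}).

\subsubsection*{Test problems}
Our lower bounds use two families of strongly convex problems, with penalty parameter $\beta=1$ and $\bg=\bb=0$.

\medskip\noindent\textbf{Problem 1.} Given $P\succ0$, a block partition and $\delta\in(0,1)$, take $H=(1-\delta)P$ and $A=\sqrt\delta\,P^{1/2}$.

\medskip\noindent\textbf{Problem 2.} In Problem 1, take three scalar blocks, $\delta=1/2$ and $P=(1-\lambda)\mathbf{1}\mathbf{1}^T+\lambda I$ with $\lambda\in(0,1)$. Matrices of this form are the hard instances for cyclic coordinate descent in \cite{SY}.

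\section{Augmented Lagrangian and scaled KKT error}
Fix $\beta>0$. The augmented Lagrangian of \eqref{eq:QP} is
\[
\mathcal{L}_\beta(\bx,\bmu)=\tfrac12\bx^TH\bx+\bg^T\bx-\bmu^T(A\bx-\bb)+\tfrac\beta2\|A\bx-\bb\|^2 .
\]
Its gradient in $\bx$ is $H_\beta\bx-\bchi(\bmu)$, where $H_\beta:=H+\beta A^TA\succ0$ and $\bchi(\bmu):=A^T\bmu+\beta A^T\bb-\bg$. The unique Karush-Kuhn-Tucker (KKT) point satisfies $H_\beta\overline\bx=\bchi(\overline\bmu)$ and $A\overline\bx=\bb$. We write $\|\bw\|_N^2:=\bw^TN\bw$ and work with
\[
\bu:=H_\beta^{1/2}(\bx-\overline\bx),\quad \bv:=\beta^{-1/2}(\bmu-\overline\bmu),\quad \bs:=(\bu,\bv),\quad B:=\beta^{1/2}AH_\beta^{-1/2}.
\]
The matrix $B$ has full row rank and $\|B\|\le1$. The scaled residual of the inner system $H_\beta\bx=\bchi(\bmu)$ is
\[
\bz:=H_\beta^{-1/2}(H_\beta\bx-\bchi(\bmu))=\bu-B^T\bv .
\]

\begin{definition}[\cite{CG}]
A random pair $(\bx,\bmu)$ is an \emph{expected $\varepsilon$-accurate primal-dual solution} if both $\E\|H\bx+\bg-A^T\bmu\|$ and $\E\|A\bx-\bb\|$ are at most $\varepsilon$.
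\end{definition}

These two residuals equal $H_\beta^{1/2}((I-B^TB)\bu-B^T\bv)$ and $\beta^{-1/2}B\bu$. Their squared norms are therefore at most $C_0\|\bs\|^2$, with $C_0:=\max\{2\|H_\beta\|,1/\beta\}$.

\section{Inexact ALM (iALM) with a random inner solver}
The iALM applies an inner solver to $H_\beta\bx=\bchi(\bmu^k)$, starting from $\bx^k$, and then sets $\bmu^{k+1}=\bmu^k-\beta(A\bx^{k+1}-\bb)$. If the solver maps the residual $\bz^k$ to $(I-Q_k)\bz^k$, the iteration reads
\begin{equation}\label{eq:iALM}
\bu^{k+1}=\bu^k-Q_k(\bu^k-B^T\bv^k),\qquad \bv^{k+1}=\bv^k-B\bu^{k+1}.
\end{equation}
The exact ALM has $Q_k=I$, and its convergence factor is $\rho_\beta:=1-\lambda_{\min}(BB^T)$.

In this section the $Q_k$ are independent copies of a random matrix $Q$ with finitely many values, $\oQ:=\E Q$, and $\bs^0$ is deterministic. The next criterion allows $\|I-\oQ\|$ to be arbitrarily close to one. Its proof adds cross terms to an energy, a device familiar from hypocoercivity \cite{Vil}.

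\begin{theorem}\label{th:crit}
Let $\oQ$ be symmetric with $0\prec\oQ\preceq\frac{24}{23}I$. Suppose that, for $\nu=0$ or for $\nu=1$, the matrix $N_\nu:=2\oQ^{-1}+(3+\frac{25}4\nu)I$ satisfies
\begin{equation}\label{eq:crit}
\E\big[(Q-\oQ)^TN_\nu(Q-\oQ)\big]\preceq4\oQ-(3-\nu)\oQ^2-\tfrac1{100}(2\oQ-\oQ^2).
\end{equation}
Put $r_0:=\min\{1-\rho_\beta,\lambda_{\min}(\oQ)\}$. Then there are absolute constants $C_1,C_2>1$ such that
\[
\E\|\bs^k\|^2\le\frac{C_1}{r_0}\Big(1-\frac{r_0}{C_2}\Big)^k\|\bs^0\|^2\qquad\text{for all }k\ge0.
\]
\end{theorem}

\begin{proof}
Fix the current state $\bs$ and let $\bs^+$ be the next one. For a quadratic form $F$ write $\Delta F:=\E F(\bs^+)-F(\bs)$. Set
\[
\bp:=\oQ\bz,\quad\bxi:=(\oQ-Q)\bz,\quad Z:=\|\bz\|_{\oQ}^2,\quad V:=\E\|\bxi\|^2,\quad \Xi:=\E\|\bxi\|^2_{\oQ^{-1}} .
\]
Then $\bu^+=\bu-\bp+\bxi$, $\E\bxi=0$ and $\|\bp\|^2\le\frac{24}{23}Z$.

\medskip\noindent\underline{Part 1:} two energies.
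Let $\Psi:=\|\bu\|^2_{\oQ^{-1}}+\|\bv\|^2$ and $\Theta:=\E\|B\bu^+\|^2$. Expanding the squares and using $B^T\bv=\bu-\bz$, we find
\begin{align*}
\Delta\|\bu\|^2&=-2\ip\bu\bp+\|\bp\|^2+V,\\
\Delta\Psi&=-2\|\bu\|^2+2\ip\bu\bp-Z+\Xi+\Theta,\\
\Delta\ip{B\bu}\bv&=Z-\ip\bu\bp-\Theta .
\end{align*}
Let $F_1:=2\Psi-2\ip{B\bu}\bv-\|\bu\|^2$. Since $\Theta\le\|\bu\|^2+\Delta\|\bu\|^2$, we obtain
\begin{align}
\Delta\Psi&\le-\|\bu\|^2-Z+\|\bp\|^2+\Xi+V,\label{eq:dPsi}\\
\Delta F_1&\le-4Z+3\|\bp\|^2+2\Xi+3V.\label{eq:dF1}
\end{align}
The quantity $2|\ip{B\bu}\bv|$ is at most $\frac23\|\bu\|^2+\frac32\|\bv\|^2$ and at most $\|\bu\|^2+\|\bv\|^2$. Hence $\frac14\Psi\le F_1\le3\Psi$.

\medskip\noindent\underline{Part 2:} an energy for the increments.
Let $\oG$ be the iteration matrix of \eqref{eq:iALM} with $Q_k=\oQ$, and let $F_0:=\Psi-\frac1{12}\|\bu\|^2\ge0$. The computation of Part 1 with $\bxi=0$ shows that, for every $\bs$,
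\[
F_0(\oG\bs)-F_0(\bs)\le-\|\bu\|^2+\tfrac16\ip\bu\bp-\tfrac1{24}\|\bp\|^2\le-\tfrac56\|\bu\|^2 .
\]
Apply this to the vector $\bs-\oG\bs=(\bp,B(\bu-\bp))$. The form $F_2(\bs):=\frac65F_0(\bs-\oG\bs)$ then satisfies $F_2(\oG\bs)\le F_2(\bs)-\|\bp\|^2$. Moreover $\bs^+=\oG\bs+(\bxi,-B\bxi)$ and, with $\bw:=\bxi+B^TB\bxi$,
\begin{align*}
\tfrac56F_2(\bxi,-B\bxi)&\le\|\bw\|^2_{\oQ}-\tfrac1{12}\|\oQ\bw\|^2+\|\bxi-\oQ\bw\|^2\\
&\le\|\bxi\|^2+2\ip{\bw-\bxi}{\oQ\bw}\le\big(1+4\cdot\tfrac{24}{23}\big)\|\bxi\|^2 .
\end{align*}
Therefore
\begin{equation}\label{eq:dF2}
\Delta F_2\le-\|\bp\|^2+\tfrac{25}4V,\qquad 0\le F_2\le\tfrac65\big(Z+\|\bu-\bp\|^2\big)\le11\Psi .
\end{equation}

\noindent\underline{Part 3:} the rate.
By \eqref{eq:crit}, \eqref{eq:dF1} and \eqref{eq:dF2},
\[
\Delta(F_1+\nu F_2)\le-\tfrac1{100}(2Z-\|\bp\|^2)\le-\tfrac1{200}Z .
\]
Condition \eqref{eq:crit} also gives $2\Xi+3V\le4Z$. Thus $\Delta\Psi\le-\|\bu\|^2+3Z$ by \eqref{eq:dPsi}, and $\E\|\bu^+\|^2\le2(\|\bu\|^2+2Z)$.

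Let $B^\dagger:=B^T(BB^T)^{-1}$ and $F_3:=-r_0\ip{\oQ^{-1}\bu}{B^\dagger\bv}$. Both $\|B^\dagger\|^2$ and $\|\oQ^{-1}\|$ are at most $1/r_0$, and $B^\dagger B$ is an orthogonal projector. So $|F_3|\le\frac12\Psi$ and
\begin{align*}
\Delta F_3&=r_0\ip\bu{B^\dagger\bv}-r_0\|\bv\|^2+r_0\E\ip{\oQ^{-1}\bu^+}{B^\dagger B\bu^+}\\
&\le-\tfrac{r_0}2\|\bv\|^2+\tfrac52(\|\bu\|^2+2Z).
\end{align*}
The form $F:=F_1+\nu F_2+10^{-3}\Psi+2\cdot10^{-4}F_3$ thus satisfies $\frac14\Psi\le F\le15\Psi$ and
\[
\Delta F\le-5\cdot10^{-4}(\|\bu\|^2+2Z)-10^{-4}r_0\|\bv\|^2\le-10^{-4}r_0\Psi .
\]
It remains to iterate and to use $\frac{23}{24}\|\bs\|^2\le\Psi\le\|\bs\|^2/r_0$.
\end{proof}

\section{Solving the inner system by shuffled sweeps}

\subsection{RSSOR as a random product}
Let $U_i$ consist of the columns of the identity that belong to block $i$. Put $D_i:=U_i^TH_\beta U_i$, $D:=\sum_iU_iD_iU_i^T$ and
\[
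\lambda:=\lambda_{\min}(D^{-1/2}H_\beta D^{-1/2})\in(0,1].
\]
An RSSOR sweep with parameter $\omega\in(0,2)$ performs the $n$ updates
\[
\bx\leftarrow\bx-\omega U_iD_i^{-1}U_i^T(H_\beta\bx-\bchi(\bmu))
\]
in a uniformly random order, drawn independently of all earlier orders. Shuffled GS is the case $\omega=1$. Update $i$ maps $\bz$ to $(I-T_i)\bz$, where $T_i:=\omega H_\beta^{1/2}U_iD_i^{-1}U_i^TH_\beta^{1/2}$ is $\omega$ times an orthogonal projector. In particular
\begin{equation}\label{eq:T}
0\preceq T_i\preceq\omega I,\qquad K:=\textstyle\sum_iT_i\succ0,
\end{equation}
and $\lambda_{\min}(K)=\omega\lambda$. Lemmas \ref{lem:loo}--\ref{lem:many} use only \eqref{eq:T}. They therefore remain valid, for the same $T_i$, if $\omega$ is replaced by a larger number below $2$. We abbreviate
\[
\sigma:=\frac\omega{2-\omega},\qquad\theta:=\frac\omega{4-\omega}.
\]

We generate the order by independent uniform times $t_1,\dots,t_n\in[0,1]$. Let $E(t)$ be the product of the factors $I-T_i$ with $t_i\le t$, earlier factors acting first. Let $E^{(i)}(t)$ be the same product with factor $i$ omitted. Put $M(t):=\E E(t)$, $E:=E(1)$ and $M:=M(1)$. Reversing an order transposes the product, so $M(t)$ is symmetric. For $j$ sweeps per multiplier update, \eqref{eq:iALM} holds with
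\[
Q=I-E_j\cdots E_1,\qquad\oQ=I-M^j,
\]
where $E_1,\dots,E_j$ are independent copies of $E$.

We begin with a leave-one-out estimate, in the spirit of algorithmic stability \cite{BE}.

\begin{lemma}\label{lem:loo}
For every $\bz$, every $t\in[0,1]$ and every choice of distinct times,
\begin{align}
\textstyle\sum_i\|E(t)\bz-E^{(i)}(t)\bz\|^2&\le\sigma\big(\|\bz\|^2-\|E(t)\bz\|^2\big),\label{eq:loo}\\
(2-\omega)\|\bz-E\bz\|_{K^{-1}}^2&\le\|\bz\|^2-\|E\bz\|^2.\label{eq:Kinv}
\end{align}
\end{lemma}
\begin{proof}
Let $\bz_i$ be the vector on which factor $i$ acts. Telescoping gives
\[
\|\bz\|^2-\|E(t)\bz\|^2=\sum_{t_i\le t}\bz_i^T(2T_i-T_i^2)\bz_i\ge(2-\omega)\sum_{t_i\le t}\|\bz_i\|_{T_i}^2\ge\frac1\sigma\sum_{t_i\le t}\|T_i\bz_i\|^2 .
\]
The $i$-th difference in \eqref{eq:loo} vanishes if $t_i>t$. Otherwise it is the image of $-T_i\bz_i$ under a product of contractions. This proves \eqref{eq:loo}. For \eqref{eq:Kinv}, note that for all $\bw$
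\[
\textstyle\ip\bw{\bz-E\bz}^2=\big(\sum_i\ip\bw{T_i\bz_i}\big)^2\le\|\bw\|_K^2\sum_i\|\bz_i\|^2_{T_i},
\]
and take $\bw=K^{-1}(\bz-E\bz)$.
\end{proof}

\subsection{The mean of one sweep}
Define
\begin{gather*}
g(t):=1+\frac{\omega t^2}{4-4t-\omega},\qquad h(t):=\frac{4-\omega t}{4-2\omega t},\qquad g_*:=\exp\frac{\omega}{12(3-\omega)},\\
\alpha:=\tfrac12g(\tfrac12)\big(h(\tfrac12)+g_*h(\tfrac14)\big),\qquad\gamma:=g(\tfrac12)g_* .
\end{gather*}

\begin{lemma}\label{lem:mean}
We have $-\theta I\preceq M\prec I$ and $(I-M)^{-1}\preceq\alpha I+\gamma K^{-1}$.
\end{lemma}

For $\omega=1$ the first statement is due to Sun, Luo and Ye \cite{SLY}. For $\omega=1$ and scalar blocks, \cite[Prop.~4.1]{LS} implies the second with $(\alpha,\gamma)=(4,2)$. We need smaller constants, and obtain them from the biased Fourier expansion on the Boolean cube \cite[Sec.~8.4]{OD}.

\begin{proof}
\underline{Part 1:} doubling the time.
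Fix $\bz$ and $t\in(0,\frac12]$. Let $S:=\{i:t_i\le t\}$ and $S':=\{i:t<t_i\le2t\}$. For an index set $J$, let $M_J$ be the average over all orders of the product of the factors in $J$. This matrix is symmetric. With $f(J):=M_J\bz$, conditioning on $(S,S')$ gives $\bz^TM(2t)\bz=\E\ip{f(S')}{f(S)}$.

Put $\phi_i(S):=(1_{i\in S}-t)/\sqrt{t(1-t)}$, and expand $f(S)=\sum_J\hat f_J\prod_{i\in J}\phi_i(S)$ in the resulting orthonormal basis. Let $W_k:=\sum_{|J|=k}\|\hat f_J\|^2$, so that $W_0=\|M(t)\bz\|^2$. The pairs $(\phi_i(S),\phi_i(S'))$ are centred and independent over $i$, and $\E\phi_i(S)\phi_i(S')=-t/(1-t)$. Hence
\begin{equation}\label{eq:fourier}
\bz^TM(2t)\bz=\sum_{k\ge0}\Big(\frac{-t}{1-t}\Big)^kW_k .
\end{equation}
We have $f(S)=\E[E(t)\bz\,|\,S]$ and $f(S\setminus\{i\})=\E[E^{(i)}(t)\bz\,|\,S]$. Jensen's inequality, applied to both sides of \eqref{eq:loo}, yields
\[
\frac1{1-t}\sum_kkW_k=\sum_i\E\|f(S)-f(S\setminus\{i\})\|^2\le\sigma\Big(\|\bz\|^2-\sum_kW_k\Big).
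\]
In other words,
\[
\sum_{k\ge1}\Big(1+\frac k{\sigma(1-t)}\Big)W_k\le\Gamma:=\|\bz\|^2-W_0 .
\]
So the odd terms in \eqref{eq:fourier} have total modulus at most
\[
\frac t{1-t}\cdot\frac{\sigma(1-t)}{1+\sigma(1-t)}\,\Gamma=\frac{\omega t}{2-\omega t}\,\Gamma,
\]
and the even terms with $k\ge2$ sum to at most
\[
\frac{t^2}{(1-t)^2}\cdot\frac{\sigma(1-t)}{2+\sigma(1-t)}\,\Gamma=\Big(1-\frac1{g(t)}\Big)\Gamma .
\]
After renaming $2t$ as $t$ in the first bound, we get
\begin{equation}\label{eq:double}
M(t)\succeq-\frac{\omega t}{4-\omega t}I\quad(t\le1),\qquad I-M(2t)\succeq\frac{I-M(t)^2}{g(t)}\quad(t\le\tfrac12).
\end{equation}

\noindent\underline{Part 2:} iteration.
Since $M(t)=I-tK+O(t^2)$, we have $M(t)\prec I$ for small $t>0$. By \eqref{eq:double} this extends to all $t\in(0,1]$. Let $X(t):=t(I-M(t))^{-1}$, which tends to $K^{-1}$ as $t\to0$. We invert the second inequality in \eqref{eq:double} and use
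\[
2(I-M(t)^2)^{-1}=(I-M(t))^{-1}+(I+M(t))^{-1}\preceq(I-M(t))^{-1}+h(t)I .
\]
This gives $X(2t)\preceq g(t)\big(X(t)+th(t)I\big)$. Over $t\in\{\frac14,\frac18,\dots\}$ we have $\sum t=\frac12$, $\prod g(t)\le g_*$ and $h(t)\le h(\frac14)$. Therefore $X(\frac12)\preceq g_*\big(K^{-1}+\frac12h(\frac14)I\big)$. One more step, with $t=\frac12$, completes the proof.
\end{proof}

From now on $\kappa$ denotes any number with $2\kappa\ge\omega(\alpha-1+\omega/4)+\gamma$. Substitution gives:
\[
\begin{array}{c|cccc|ccc}
\omega&g(\frac12)&g_*&h(\frac12)&h(\frac14)&\alpha\le&\gamma\le&\text{valid }\kappa\\[1pt]\hline
1/6&45/44&\exp(1/204)&47/46&95/94&1.042&1.028&0.521\\
1&5/4&\exp(1/24)&7/6&15/14&1.43&1.31&1
\end{array}
\]
For every $\omega$ we have $g_*\le\exp(\frac16)$, $h(\frac12)\le\frac32$ and $h(\frac14)\le\frac76$, so that
\[
\max\{\alpha,\gamma\}\le\tfrac32g(\tfrac12)=\frac{3(8-3\omega)}{8(2-\omega)} .
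\]
This has two consequences. First, $\kappa=2/(2-\omega)$ is valid for $\omega\ge1$, because then $(\omega+1)(8-3\omega)\le10$. Second, $\alpha+\gamma/(\omega\lambda)\le9/(\omega(2-\omega)\lambda)$. Together with $1-\theta\ge(2-\omega)/2$, Lemma~\ref{lem:mean} now gives, for RSSOR with parameter $\omega$,
\begin{equation}\label{eq:gap}
\|M\|\le1-\omega(2-\omega)\lambda/9 .
\end{equation}

\subsection{The variance of several sweeps}
For symmetric $N$ define the order-preserving linear maps
\[
\V(N):=\E[(E-M)^TN(E-M)],\qquad\T(N):=\E[E^TNE]=MNM+\V(N).
\]
On the interval $[-\theta,1)$, which contains the spectrum of $M$, let
\[
y(e):=\frac1{1-e}-\frac1{1+\theta}\ge0,\qquad Y:=y(M).
\]

\begin{lemma}\label{lem:var}
If $a,b\ge0$ and $c:=\frac\omega2a+\kappa b\le a$, then $\V(aI+bY)\preceq c\,(I-M^2)$.
\end{lemma}
\begin{proof}
The Efron-Stein inequality \cite[Th.~3.1]{BLM} states that a function $\Phi$ of independent variables satisfies $\operatorname{Var}\Phi\le\sum_i\E(\Phi-\Phi_i)^2$ whenever $\Phi_i$ does not depend on the $i$-th variable. Apply it to the coordinates of $E\bz$ and use \eqref{eq:loo}. With $L:=I-\T(I)=I-M^2-\V(I)$, we get $\V(I)\preceq\sigma L$. Equivalently, $\V(I)\preceq\frac\omega2(I-M^2)$.

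The variance of $E\bz$ is at most its second moment about $\bz$, so \eqref{eq:Kinv} gives $\V(K^{-1})\preceq L/(2-\omega)$. By Lemma~\ref{lem:mean}, $Y\preceq(\alpha-1+\omega/4)I+\gamma K^{-1}$, and both coefficients are positive. Hence $\V(bY)\preceq b'L$ with $b':=2\kappa b/(2-\omega)$. The hypothesis $c\le a$ says that $b'\le a$, and so
\[
\V(aI+bY)\preceq(a-b')\V(I)+b'(I-M^2)\preceq c\,(I-M^2).\qedhere
\]
\end{proof}

\begin{definition}
Given nonnegative numbers $(a_l,b_l)_{l\ge0}$, put $c_l:=\frac\omega2a_l+\kappa b_l$. The sequence is \emph{admissible} if, for all $l$ and all $e\in[-\theta,1)$, we have $c_l\le a_l$ and
\begin{equation}\label{eq:adm}
(1-e^2)\big(a_l-c_l+b_ly(e)\big)+(b_{l+1}-b_l)y(e)\ge a_l-a_{l+1}.
\end{equation}
\end{definition}

Suppose that $b_{l+1}=b_l$ and $c_l\le a_l$. The left side of \eqref{eq:adm} is then
\[
(1+e)\Big((a_l-c_l)(1-e)+b_l\frac{e+\theta}{1+\theta}\Big),
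\]
a product of two nonnegative affine functions. It is smallest at an endpoint of $[-\theta,1]$, so \eqref{eq:adm} reduces to
\begin{equation}\label{eq:adm2}
a_l-a_{l+1}\le\min\{2b_l,\ (1-\theta^2)(a_l-c_l)\}.
\end{equation}

\begin{lemma}\label{lem:many}
If $(a_l,b_l)$ is admissible and $N\preceq a_0I+b_0Y$, then
\[
\E\big[(Q-\oQ)^TN(Q-\oQ)\big]\preceq(I-M^2)\sum_{l=0}^{j-1}c_lM^{2(j-1-l)} .
\]
\end{lemma}
\begin{proof}
Lemma~\ref{lem:var} and \eqref{eq:adm} give
\[
\T(a_lI+b_lY)\preceq M^2(a_lI+b_lY)+c_l(I-M^2)\preceq a_{l+1}I+b_{l+1}Y .
\]
By induction $\T^l(N)\preceq a_lI+b_lY$, and hence $\V(\T^l(N))\preceq c_l(I-M^2)$. Since the sweeps are independent, the matrix to be bounded equals
\[
\T^j(N)-M^jNM^j=\sum_{l=0}^{j-1}M^{j-1-l}\,\V(\T^l(N))\,M^{j-1-l}.\qedhere
\]
\end{proof}

\subsection{Using RSSOR in iALM}
We can now prove the main result. Let
\[
j_*(\omega):=\begin{cases}1&\text{if }0<\omega\le1/6,\\ 6&\text{if }1/6<\omega\le1,\\ \lceil100/(2-\omega)^2\rceil&\text{if }1<\omega<2.\end{cases}
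\]

\begin{theorem}\label{th:main}
There are absolute constants $C_3,C_4>1$ with the following property. Take any problem \eqref{eq:QP}, any block partition, any $\beta>0$, any $\omega\in(0,2)$ and any starting point. Run the iALM with a fixed number $j\ge j_*(\omega)$ of RSSOR sweeps per multiplier update, and put
\[
r:=\min\{1-\rho_\beta,\ j\omega(2-\omega)\lambda\}.
\]
Then the error $\|\bs^k\|^2=\|\bx^k-\overline\bx\|^2_{H_\beta}+\beta^{-1}\|\bmu^k-\overline\bmu\|^2$ satisfies
\begin{equation}\label{eq:main}
\E\|\bs^k\|^2\le\frac{C_3}r\Big(1-\frac r{C_4}\Big)^k\|\bs^0\|^2\qquad\text{for all }k\ge0,
\end{equation}
and $(\bx^k,\bmu^k)$ converges linearly to $(\overline\bx,\overline\bmu)$ a.s.
\end{theorem}

\begin{proof}
We verify the hypotheses of Theorem~\ref{th:crit} in three cases. In the first two we apply the lemmas with $\omega$ increased to $1/6$ and to $1$, respectively. In each case we shall have $\theta^j\le1/23$, and $\theta^j\le1/529$ if $j$ is even. Thus $0\prec\oQ\preceq\frac{24}{23}I$.

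For $0\le e<1$ we have $e^j/(1-e^j)\le e/(j(1-e))\le y(e)/j$. For $-\theta\le e<0$ we have $1/(1-e^j)\le1.002$. Therefore
\begin{equation}\label{eq:N}
N_\nu\preceq\big(5.004+\tfrac{25}4\nu\big)I+\tfrac2jY .
\end{equation}
Write $x:=e^2$ and $\Sigma(x):=(1-x)\sum_{l<j}c_lx^{j-1-l}$. By Lemma~\ref{lem:many}, condition \eqref{eq:crit} holds if there is an admissible sequence such that $(a_0,b_0)$ dominates the coefficients in \eqref{eq:N} and, on $[-\theta,1)$,
\[
\Sigma(x)\le\begin{cases}1.99\,(1-x^j)&\text{for }\nu=1,\\ 0.99\,(1-x^j)+2(e^j-x^j)&\text{for }\nu=0.\end{cases}
\]
When we use $\nu=0$, we shall have $\theta^j\le3^{-7}$ for odd $j$. Replacing $e^j$ by $|e|^j$ then changes the right side by at most $0.002(1-x^j)$. So for $\nu=0$ it suffices to show
\begin{equation}\label{eq:goal}
\Sigma(x)\le0.988\,(1-x^j)+2(x^{j/2}-x^j)\qquad(0\le x<1).
\end{equation}

\medskip\noindent\underline{Case $\omega\le1/6$.}
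Here $\theta=1/23$ and $\kappa=0.521$. Take $\nu=1$ and the constant sequence $a_l=11.254$, $b_l=2$. Then $c_l=11.254/12+1.042<1.99$. The sequence is admissible by \eqref{eq:adm2}, and $\Sigma(x)\le1.99(1-x^j)$.

\medskip\noindent\underline{Case $1/6<\omega\le1$.}
Here $\theta=1/3$, $\kappa=1$ and $j\ge6$. Take $\nu=0$ and
\[
\begin{array}{c|cccccc}
l&0&1&2&3&4&\ge5\\\hline
a_l&5.02&3.68&2.58&1.80&1.36&1.12\\
b_l&0.34&0.38&0.40&0.40&0.40&0.40\\
c_l&2.85&2.22&1.69&1.30&1.08&0.96
\end{array}
\]
Condition \eqref{eq:adm2} holds for $l\ge2$. For $l=0,1$, put $\tau:=1-e\in(0,\frac43]$. Then \eqref{eq:adm} reads
\begin{align*}
0.68+3.49\tau-1.915\tau^2+0.04\big(\tfrac1\tau-\tfrac34\big)&\ge1.34,\\
0.76+1.97\tau-1.175\tau^2+0.02\big(\tfrac1\tau-\tfrac34\big)&\ge1.10 .
\end{align*}
On $[\frac14,\frac43]$ the concave quadratic parts alone satisfy these bounds, as one checks at the two endpoints. For $\tau\le\frac14$ the left sides are at least
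\begin{align*}
0.65+3\tau+0.04/\tau&\ge0.65+2\sqrt{0.12}>1.34,\\
0.745+1.6\tau+0.02/\tau&\ge0.745+2\sqrt{0.032}>1.10 .
\end{align*}
So the sequence is admissible.

Since $j\ge6$, it is enough to prove \eqref{eq:goal} with $x^{j/2}$ replaced by $x^{j-3}$. Subtract the left side from the right side and divide by $1-x$. The terms with $l\ge6$ are nonnegative, and the others add up to $x^{j-6}$ times
\[
0.028-0.092x-0.312x^2+1.298x^3+0.768x^4+0.138x^5 .
\]
Because $x^3\ge x^2/2-x/16$, this polynomial is at least $0.028-0.174x+0.337x^2$. The last quadratic has negative discriminant, so it is positive.

\medskip\noindent\underline{Case $1<\omega<2$.}
Put $\ell:=1/(2-\omega)>1$ and $\kappa=2\ell$. Then
\[
1-\theta^2=\frac8{\ell(4-\omega)^2}\ge\frac8{9\ell},
\]
and $j\ge100\ell^2$ gives $\theta^j\le\exp(-44)$. Take $\nu=0$ and
\[
a_l=\max\Big\{0.95,\ 5.01-\frac l{5\ell^2}\Big\},\qquad b_l=\frac1{8\ell^2}\ge\frac2j .
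\]
We have $a_l-c_l=(a_l-\frac12)/(2\ell)\ge9/(40\ell)$, so \eqref{eq:adm2} holds. Also $a_l=0.95$ for $l\ge l_0:=\lceil20.3\ell^2\rceil$, and $l_0\le0.22j$. Using $c_l\le a_l$ and the convexity of $t\mapsto x^{j-t}-x^j$, we obtain
\[
\Sigma(x)-0.95(1-x^j)\le4.06\,(x^{j-l_0}-x^j)\le4.06\cdot0.44\,(x^{j/2}-x^j).
\]
This implies \eqref{eq:goal}.

\medskip
Theorem~\ref{th:crit} therefore applies in every case. By \eqref{eq:gap}, used with the actual value of $\omega$,
\[
\lambda_{\min}(\oQ)\ge1-\exp\big(-j\omega(2-\omega)\lambda/9\big)\ge\tfrac1{10}\min\{1,j\omega(2-\omega)\lambda\}.
\]
So $r_0\ge r/10$, which proves \eqref{eq:main}. Finally, the series $\sum_k(1-r/(2C_4))^{-k}\|\bs^k\|^2$ has finite expectation and is thus finite a.s.
\end{proof}

\begin{corollary}\label{cor:work}
With six shuffled GS sweeps per multiplier update, the iALM reaches an expected $\varepsilon$-accurate primal-dual solution within
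\[
O\Big(\Big(\frac1\lambda+\frac1{1-\rho_\beta}\Big)\log\Big(2+\frac{C_0\|\bs^0\|^2}{r\varepsilon^2}\Big)\Big)
\]
sweeps in total. The implied constant is absolute.
\end{corollary}
\begin{proof}
By Jensen's inequality it is enough that $C_0\E\|\bs^k\|^2\le\varepsilon^2$. Apply \eqref{eq:main} with $\omega=1$ and $j=6$.
\end{proof}

We have made no attempt to optimize $C_3$ and $C_4$, and the values given by the proof are large.

\begin{remark}\label{rem:ext}
The same proof covers two further situations.

(a) Replacing each $D_i$ by any $\widehat D_i\succeq D_i$, in the sweep and in the definition of $\lambda$, preserves \eqref{eq:T}. Proximal and linearized block updates are therefore included.

(b) Assume only that $H\succeq0$, that all $D_i\succ0$ and that a KKT point exists. Choose it so that $\bmu^0-\overline\bmu\in\operatorname{range}A$. Restrict $\bu$ to $\operatorname{range}H_\beta$ and $\bv$ to $\operatorname{range}A$, and take all inverses on these spaces. Then \eqref{eq:main} holds with $1-\rho_\beta$ and $\lambda$ defined by the least nonzero eigenvalues, $\lambda$ being capped at $1$. Since $\|\bx^{k+1}-\bx^k\|$ is bounded by a fixed multiple of $\|\bs^k\|$, the iterates converge a.s. The limit has $\bs=0$, so it is a KKT point.
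\end{remark}

\section{Shuffled and cyclic ADMM compared}
For $j=1$ and $\omega=1$ the iALM above is RADMM, and with a fixed order it is the direct multi-block ADMM. We now use the test problems to examine the rate in Theorem~\ref{th:main} and the role of shuffling.

In Problem 1 we have $H_\beta=P$, $B=\sqrt\delta I$ and $1-\rho_\beta=\delta$. Suppose that $Q_k$ is a fixed matrix with an eigenvalue $q\in\mathbb C$. Restricting $\bu$ and $\bv$ to multiples of the eigenvector shows that the iteration matrix of \eqref{eq:iALM} has the two eigenvalues $1-\zeta$, where
\begin{equation}\label{eq:char}
\zeta^2-(1+\delta)q\zeta+\delta q=0 .
\end{equation}
The product of these two eigenvalues is $1-q$.

\begin{theorem}\label{th:sharp}
Let $\omega\le1$ and $j\ge1$. For every instance of Problem 1 there is a starting point from which the iALM with $j$ RSSOR sweeps satisfies
\[
\limsup_{k\to\infty}\,(\E\|\bs^k\|)^{1/k}\ge1-4r .
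\]
\end{theorem}
\begin{proof}
Take a unit vector $\bz$ with $\|\bz\|_K^2=\omega\lambda$, and put $\eta:=\ip\bz{\bz-E\bz}$. By \eqref{eq:Kinv},
\[
\eta^2\le\sigma\lambda(1-\|E\bz\|^2)\le2\sigma\lambda\eta .
\]
Thus $M$ has an eigenvalue $e\ge1-2\sigma\lambda$, and
\[
q:=\lambda_{\min}(\oQ)\le1-e^j\le2j\sigma\lambda\le2j\omega(2-\omega)\lambda .
\]
The spectral radius of $\oG$ is at least $|1-q|^{1/2}\ge1-q$. If $q>4\delta$, the polynomial in \eqref{eq:char} changes sign on $(0,2\delta)$, so the spectral radius is also at least $1-2\delta$. In all cases it is at least $1-\min\{q,4\delta\}\ge1-4r$. The claim follows from $\E\bs^k=\oG^k\bs^0$.
\end{proof}

So for $\omega\le1$ the quantity $r$ in \eqref{eq:main} is optimal up to an absolute factor. In particular, a fixed number $j$ of sweeps can achieve an outer factor $R$ on Problem 1 only if $j\ge(1-R)/(4\lambda)$. To obtain a problem-independent $j$, it is therefore necessary to give up the prescribed outer rate of \cite{CG}.

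\begin{theorem}\label{th:cyclic}
For each $\omega\in(0,2)$ there is $\delta_\omega>0$ with the following property. Whenever $1\le j\le\delta_\omega/\lambda$, the iALM with $j$ SOR sweeps in the fixed order $1,2,3$ diverges on Problem 2 from almost every starting point.
\end{theorem}
\begin{proof}
For the cyclic sweep, $I-E$ is similar to $L_\omega^{-1}P$, where $L_\omega$ is $\omega^{-1}I$ plus the strictly lower triangular part of $P$. A $3\times3$ matrix with entries $p_0$ on, $p_+$ above and $p_-\ne p_+$ below the diagonal has determinant
\[
\frac{p_+(p_0-p_-)^3-p_-(p_0-p_+)^3}{p_+-p_-}.
\]
Hence, for $\psi\ne0$, the matrix $P-\lambda\psi L_\omega$ is singular exactly when
\[
\big(1-\psi/\omega+(1-\lambda)\psi\big)^3=(1-\lambda\psi)(1-\psi/\omega)^3 .
\]
At $\lambda=0$ this is a nontrivial polynomial equation with the non-real root
\[
\psi_0=\Big(\frac1\omega+\frac1{\exp(2\pi\mathrm{i}/3)-1}\Big)^{-1}.
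\]
By continuity of roots, $I-E$ has an eigenvalue $\lambda(\psi_0+o(1))$ as $\lambda\to0$. So $I-E^j$ has an eigenvalue $q=j\lambda(\psi_0+o(1))$ as $j\lambda\to0$. The roots of \eqref{eq:char} are then
\[
\zeta=\sqrt{j\lambda/2}\,\big(\pm\sqrt{-\psi_0}+o(1)\big).
\]
Since $\psi_0$ is not real, $\sqrt{-\psi_0}$ has nonzero real part. For small $j\lambda$ one root therefore has $\operatorname{Re}\zeta<0$, and $|1-\zeta|>1$.
\end{proof}

Finally, any threshold for shuffled sweeps must blow up as $\omega\to2$. Take Problem 1 with $d=n=1$ and $\delta=\frac12$, and let $j$ be odd with $j(2-\omega)<\frac25$. Then $q=1+(\omega-1)^j>\frac85$, so \eqref{eq:char} has a root $\zeta>2$ and the iteration diverges.

\section{Conclusions}
The number of shuffled sweeps that makes the undamped multi-block ADMM converge on convex QPs can be chosen without knowing the problem. Six GS sweeps suffice, and so does one sufficiently under-relaxed sweep. The inner and outer condition numbers then enter the total work additively, and this rate is sharp. For cyclic sweeps no problem-independent number exists.

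Two questions are left open. The first is whether six can be lowered to one, which would prove the a.s. convergence of RADMM. The second is the exact growth of the threshold as $\omega\to2$, which our results place between the orders $(2-\omega)^{-1}$ and $(2-\omega)^{-2}$.

\end{document}
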